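# EFFICIENT ESTIMATION OF $p$ REGRESSION SLOPES WHEN $p^2/n$ IS LARGE: SMALL LEVERAGES AND ASYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

Take a linear model with an intercept, $p$ slopes, a fixed design and i.i.d. errors, and let $h$ be the largest leverage of the centered design. Suppose that $h\to0$, and that either $h\log p$ is bounded or the errors have four moments. No symmetry and no further property of the design is assumed. For any bounded monotone $\psi$ satisfying a standard local condition, a modified one-step $M$-estimator is shown to have the classical linear expansion and normal limit for every contrast of the slopes. If the errors have finite Fisher information, a version with estimated score is asymptotically efficient. For balanced designs the growth conditions are $p\log p=\mathscr O(n)$ without moments, and $p/n\to0$ with four moments. Among equivariant estimators, $h\to0$ is necessary for efficiency, already for double exponential errors. Without a restriction on the tails, boundedness of $h\log p$ is also necessary in balanced one-way layouts.

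*Key words and phrases.* $M$-estimators, adaptive estimation, leverage, asymptotic normality, analysis of variance, Kadison–Singer theorem.

## 1. Introduction

For each $n$ let

$$Y_i=\alpha+x_i'\beta+R_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i\in R^p$ are not random and the $R_i$ are independent copies of a variable $R$. The distribution $F$ of $R$ is unknown and fixed, while $p\ge1$ and the design depend on $n$. Any design of full rank with an intercept can be reparametrized so that

$$\textstyle\sum x_i=0,\qquad \sum x_ix_i'=I. \tag{1.2}$$

This is assumed throughout. Put $h=\max_i\|x_i\|^2$. Then $h\ge p/n$, and a design is called balanced if $h=\mathscr O(p/n)$. A *contrast* is a combination $a'\beta$ with $\|a\|=1$, where $a$ may depend on $n$. An estimator of $\beta$ is *equivariant* if adding $\alpha_0+x_i'b$ to each $Y_i$ adds $b$ to the estimator.

For fixed $p$, the $M$-estimator with score $\psi$ satisfies, under the usual conditions,

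$$a'(\hat\beta-\beta)=d^{-1}\textstyle\sum(a'x_i)\psi(R_i)+o_p(1),\qquad d=E\psi'(R). \tag{1.3}$$

This expansion is the basis for the claim that robust regression can improve on least squares. For least squares with finite variance, Huber (1973) showed that $h\to0$ makes all contrasts asymptotically normal, however $p$ grows. The question is whether the improvement described by (1.3) is available in comparable generality.

Huber (1973) and Yohai and Maronna (1979) needed $p$ to grow more slowly than $\sqrt n$. Portnoy (1984) set out to bring the growth condition toward $p/n\to0$. He proved consistency when $p\log p/n\to0$, treating separately one-way layouts and designs that resemble random samples. His normality results require symmetry in the first case, and $(p\log p)^{3/2}/n\to0$ in the second (Portnoy, 1985). See also He and Shao (2000). For arbitrary designs, Mammen (1989) obtained an expansion with a bias term when $hn^{1/3}(\log n)^{2/3}\to0$.

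Later work allows $p$ to be proportional to $n$. Most of it assumes random rows; see El Karoui et al. (2013), Donoho and Montanari (2016), Louart (2026), and Zhou, Venkataramanan and Zou (2026). Lei, Bickel and El Karoui (2018) treat fixed designs. They prove normality of coordinates about their own means, for strongly convex losses and under further conditions on the errors and the design.

A main obstacle to (1.3) for general designs is bias. In the expansions of Huber and Mammen, asymmetric errors produce a bias proportional to $\sum(a'x_i)\|x_i\|^2$. This can be of order $p/\sqrt n$ even in a one-way layout with two cell sizes. When $h\to0$ slowly, no fixed power of $h$ is small enough to offset a factor $\sqrt n$. The bias must therefore be removed to all orders, without knowing $F$.

Theorems 3.4 and 4.1 do this. They show that, *for every sequence of designs with $h\to0$, a modified one-step estimator satisfies (1.3) for all contrasts, provided that $h\log p$ is bounded or $ER^4<\infty$.* The score may be any bounded monotone function satisfying condition P1 below, such as Huber's function or a quantile score. If $F$ has finite Fisher information $\mathscr I$, the score may instead be estimated, and the limit law is then $\mathscr N(0,1/\mathscr I)$. This extends the adaptive estimation of slopes (Bickel, 1982; Koul and Susarla, 1983) to these growth rates. Regression and ANOVA designs are covered by the same proof. Section 5 shows in what sense the conditions on $h$ are necessary.

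The method is as follows. To compare observations $i$ and $j$, write

$$x_i=\tfrac12(x_i+x_j)+\tfrac12(x_i-x_j),$$

and fit the two pieces with two independent preliminary estimators. These are computed from differences of observations, so their errors are symmetric for every $F$. Exchanging $i$ and $j$ then has the same effect as changing the sign of the second estimator's error. The two residuals consequently have exactly the same distribution, and their biases cancel.

Several ingredients are borrowed. Sample splitting is used as in Bickel (1982) and Schick (1986), and separate subsamples for two preliminary estimators appear in Newey and Robins (2018). Lei and Bickel (2021) and Guan (2024) use exchangeability of the errors to construct tests valid in finite samples. The score estimate combines the least squares criterion of Cox (1985) with trigonometric functions as in Feuerverger and McDunnough (1981); see also Feng et al. (2024). A suitable split of the design is obtained from the theorem of Marcus, Spielman and Srivastava (2015).

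Section 2 states the conditions and defines the estimator. Section 3 proves the expansion, and Section 4 constructs the split. The results concern the slopes of the modified estimator. Nothing is asserted about the intercept or about the ordinary $M$-estimator.

## 2. Conditions and the definition of the estimator

*Conditions on $h$ and the tails.* One of the following is assumed.

**H1:** $h\to0$, and $h\log p\le A_0$ for some constant $A_0$.

**H2:** $h\to0$, and $ER^4<\infty$.

*Conditions on the score.* One of the following is assumed.

**P1:** $\psi$ is a given bounded nondecreasing function. The function $\lambda(u)=E\psi(R+u)$ is continuously differentiable near zero, with $\lambda(0)=0$ and $d=\lambda'(0)>0$.

**P2:** $F$ has an absolutely continuous density $f_0$ with finite Fisher information $\mathscr I$. In this case $\psi=-f_0'/f_0$ and $d=\mathscr I$, both unknown.

The requirement $\lambda(0)=0$ merely fixes the meaning of $\alpha$.

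*Conditions on the split.* A *split* is a partition of $\{1,\dots,n\}$ into sets $I_1,I_2,I_3$ of sizes $n_k$, together with a family $\mathscr P_k$ of disjoint ordered pairs inside each $I_k$. It depends only on the design. For a pair $s=(i,j)$ put $z_s=x_i-x_j$. For positive constants $c$ and $C_0$, and for $k=1,2,3$, we require:

**S1:** $\sum_{s\in\mathscr P_k}z_sz_s'\ge cI$.

**S2:** $n_k\ge n/7$ and $\|\sum_{i\in I_k}x_i\|\le C_0h^{1/3}\sqrt n$.

These are not restrictions on the design, since by Theorem 4.1 such a split exists whenever $h$ is small. Note that always

$$\|z_s\|^2\le4h,\qquad \textstyle\sum_sz_sz_s'\le2I. \tag{2.1}$$

*Preliminary estimators.* Put $M=h^{-1/12}$. For $s=(i,j)$ let

$$D_s=Y_i-Y_j=z_s'\beta+\varepsilon_s,\qquad\varepsilon_s=R_i-R_j.$$

The $\varepsilon_s$ are independent and symmetric. Let $\tilde\beta_k$ minimize $\sum_{s\in\mathscr P_k}\rho(D_s-z_s'b)$ over $b$, taking the centroid of the set of minimizers if necessary.

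Under H2, take $\rho(r)=r^2/2$. Under H1, take the even convex function with $\rho(0)=0$ whose second derivative is 1 on $[0,M]$, decreases linearly to 0 on $[M,2M]$, and vanishes thereafter. Then $|\rho'|\le3M/2$, and $\rho''$ has Lipschitz constant $1/M$.

Read the index $k$ modulo 3. Let $\bar x_k$ be the mean of the $x_i$ in $I_k$, and put

$$V_k=\sum_{i\in I_k}(x_i-\bar x_k)(x_i-\bar x_k)',\qquad V=\sum_kV_k,\qquad\tilde\beta=V^{-1}\sum_kV_k\tilde\beta_{k+2}.$$

By S2, $\|V-I\|=\mathscr O(h^{2/3})$. Let $e_i=Y_i-x_i'\tilde\beta$.

*The working score.* Put $m=\lceil\log(1/h)\rceil$.

Under P1, fix a smooth probability density $K$ with support in $[-1,1]$, and put $\psi^{(m)}(r)=\int\psi(r-t/m)K(t)\,dt$. Let $\hat\alpha$ be the midpoint of the set of roots $u$ of $\sum\psi^{(m)}(e_i-u)=0$. Set $\hat\psi(r)=\psi^{(m)}(r-\hat\alpha)$.

Under P2, enumerate the positive rationals as $\omega_1,\omega_2,\dots$ with $\omega_l\le l$. Let $\tau(r)=(\cos\omega_lr,\sin\omega_lr)_{l\le m}\in R^{2m}$, with derivative $\dot\tau$. Set $\hat\psi=\hat\theta'\tau$, where

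$$\hat\theta=\Big(\frac1n\sum\tau(e_i)\tau(e_i)'+\frac Im\Big)^{-1}\frac1n\sum\dot\tau(e_i). \tag{2.2}$$

*The estimator.* For a function $f$ define

$$S(f)=\sum_{k=1}^3\frac1{n_k}\sum_{i,j\in I_k}(x_i-x_j)\,f\Big(Y_i-\tfrac12(x_i+x_j)'\tilde\beta_{k+1}-\tfrac12(x_i-x_j)'\tilde\beta_{k+2}\Big). \tag{2.3}$$

With $\hat d=n^{-1}\sum\hat\psi'(e_i)$, put

$$\hat\beta=\tilde\beta+V^{-1}S(\hat\psi)/\hat d, \tag{2.4}$$

and put $\hat\beta=\tilde\beta$ if $\hat d=0$.

Adding a constant to all the $e_i$ translates $\hat\psi$ by that constant. Under P2 this holds because a translation acts on $\tau$ by an orthogonal matrix. It follows that $\hat\beta$ is equivariant.

## 3. The basic results

By equivariance, take $\alpha=0$ and $\beta=0$. Conditions S1 and S2 are in force throughout this section, and $n$ is large. The letter $C$ denotes constants not depending on $n$.

For a random vector $\zeta$ let $N(\zeta)=\sup_{\|a\|=1}\{E(a'\zeta)^2\}^{1/2}$. Write $\zeta=o_*(1)$ if $\|A\zeta\|\to_p0$ for every sequence of nonrandom matrices $A$ with $\operatorname{tr}A'A=1$. For such matrices $E\|A\zeta\|^2\le N(\zeta)^2$. The choice $A=a'$ gives a contrast, and the choice $A=I/\sqrt p$ gives the norm.

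Two standard inequalities will be used; see Boucheron, Lugosi and Massart (2013, Chapters 3 and 5). Let $T$ be a function of a vector $\sigma$ of independent fair signs, and let $\sigma^s$ be $\sigma$ with the sign $s$ reversed. Then

$$\operatorname{Var}T\le\tfrac14E\textstyle\sum_s(T(\sigma^s)-T(\sigma))^2. \tag{3.1}$$

If the sum in (3.1) is at most $v$ for every $\sigma$, then

$$P\{|T-ET|>u\}\le2\exp\{-u^2/(4v)\}. \tag{3.2}$$

We write $\varepsilon_s=\sigma_s|\varepsilon_s|$, where the $\sigma_s$ are independent fair signs, independent of the magnitudes.

**LEMMA 3.1.** *Assume H1. There are random vectors $b_k$, depending only on $\{\varepsilon_s:s\in\mathscr P_k\}$, such that $P\{b_k=\tilde\beta_k\}\to1$ and the following holds. For every value of the magnitudes, $b_k$ is an odd function of $\sigma$, and the vectors $\Delta_s=b_k(\sigma^s)-b_k(\sigma)$ satisfy*

$$\|\Delta_s\|^2\le CM^2h,\qquad\textstyle\sum_s\Delta_s\Delta_s'\le CM^2I. \tag{3.3}$$

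**PROOF.** Suppress $k$. Let $\gamma<1/2$ be a positive constant with $\gamma^2\le c/2$, to be chosen below. Put $O=\{s:|\varepsilon_s|>\gamma M\}$, and let $\mathscr E$ be the event that $\sum_{s\in O}z_sz_s'\le\gamma^2I$. Both depend only on the magnitudes.

Consider a sum of independent nonnegative definite $p\times p$ matrices, each of norm at most $r$, whose expectation has norm at most $\mu$. By the matrix Chernoff inequality (Tropp, 2012), its norm exceeds $t\ge e\mu$ with probability at most $p(e\mu/t)^{t/r}$. Since $\eta=P\{|\varepsilon_s|>\gamma M\}\to0$, (2.1) and H1 give

$$P(\mathscr E^c)\le e^{A_0/h}(2e\eta/\gamma^2)^{\gamma^2/(4h)}\to0.$$

Put $b=0$ off $\mathscr E$. From now on fix magnitudes for which $\mathscr E$ holds.

Let $\rho_s=\rho$ for $s\in O$, and $\rho_s(r)=r^2/2$ for $s\notin O$. Define $b$ as the minimizer of $\sum\rho_s(\varepsilon_s-z_s'b)$. The Hessian of this function is everywhere at least $cI/2$. Thus $b$ is unique, and it is odd in $\sigma$.

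Reversing $\sigma_s$ changes $\rho_s'(\varepsilon_s-u)$, for any $u$, by at most $2\gamma M$ if $s\notin O$ and by at most $3M$ if $s\in O$. Strong convexity and (2.1) therefore give $\|\Delta_s\|\le12M\sqrt h/c$. This is the first bound in (3.3).

Let $H$ be the Hessian at $b(\sigma)$ for the signs $\sigma$. Subtract the stationarity equations for $\sigma$ and $\sigma^s$, and expand each $\rho_t'$ about $\varepsilon_t-z_t'b(\sigma)$. This gives

$$H\Delta_s=z_s\delta_s+\textstyle\sum_tz_t\vartheta_{ts},\qquad|\vartheta_{ts}|\le(z_t'\Delta_s)^2/(2M), \tag{3.4}$$

where $|\delta_s|\le2\gamma M$ for $s\notin O$ and $|\delta_s|\le3M$ for $s\in O$.

Let $\Gamma=\|\sum\Delta_s\Delta_s'\|$. For a unit vector $a$ put $u_t=z_t'H^{-1}a$. Then $\sum u_t^2\le8/c^2$ and $\sum_{t\in O}u_t^2\le4\gamma^2/c^2$, so that

$$\textstyle\sum_su_s^2\delta_s^2\le68\gamma^2M^2/c^2.$$

By the Cauchy–Schwarz inequality,

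$$\sum_s\Big(\sum_tu_t\vartheta_{ts}\Big)^2\le\frac1{4M^2}\Big(\max_s\sum_t(z_t'\Delta_s)^2\Big)\sum_tu_t^2\sum_s(z_t'\Delta_s)^2\le Ch^2\Gamma.$$

Here we used $\sum_t(z_t'\Delta_s)^2\le2\|\Delta_s\|^2$ and $\sum_s(z_t'\Delta_s)^2\le4h\Gamma$. Taking the supremum over $a$ in (3.4) yields $\Gamma\le136\gamma^2M^2/c^2+Ch^2\Gamma$. Hence, for small $h$,

$$\Gamma\le272\gamma^2M^2/c^2. \tag{3.5}$$

This is the second bound in (3.3).

It remains to compare $b$ with $\tilde\beta_k$. Given the magnitudes, $z_t'b$ has mean zero. By (3.2) and (3.5), the constant $\gamma$ can be chosen so small that

$$P\{|z_t'b|>M/2\}\le2\exp\{-L/\|z_t\|^2\},\qquad L=4(A_0+1).$$

The function $v^{-1}e^{-L/v}$ increases on $(0,L]$, and $\sum\|z_t\|^2\le2p$. The sum of these probabilities is therefore at most

$$(p/h)e^{-L/(4h)}\le h^{-1}e^{-1/h}\to0.$$

If all $|z_t'b|\le M/2$, then $|\varepsilon_t-z_t'b|<M$ for every $t\notin O$. The original and modified objective functions then agree near $b$. So $b$ is a strict local minimizer of the original convex function, and equals $\tilde\beta_k$. □

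Under H2 put $b_k=\tilde\beta_k$. In the rest of this section all statistics are computed with $b_k$ in place of $\tilde\beta_k$. This changes them only on an event whose probability tends to zero. The $b_k$ are independent and symmetric, and

$$N(b_k)\le CM,\qquad N(\tilde\beta)\le CM. \tag{3.6}$$

Under H1 this follows from (3.1) and (3.3). Under H2 it follows from S1 and the covariance formula for least squares.

Fix $k$ and a unit vector $a$. For $i,j\in I_k$ write

$$w_i=a'x_i,\qquad W_{ij}=w_i-w_j,\qquad U_{ij}=\tfrac12(x_i+x_j)'b_{k+1}+\tfrac12(x_i-x_j)'b_{k+2}.$$

The next lemma controls the entire nonlinear effect of the preliminary estimators.

**LEMMA 3.2.** *Assume H1 or H2. Let $g(0)=g'(0)=0$ and $|g''|\le1$, and put*

$$T=n_k^{-1}\textstyle\sum_{i,j\in I_k}W_{ij}\,g(U_{ij}).$$

*Then $ET^2\le Ch^{2/3}$, where $C$ does not depend on $a$ or $g$.*

**PROOF.** Replacing $b_{k+2}$ by $-b_{k+2}$ turns $U_{ij}$ into $U_{ji}$. Since $W_{ji}=-W_{ij}$, it turns $T$ into $-T$. Hence $T$ has mean zero, even conditionally on all the magnitudes $|\varepsilon_s|$. Only a variance has to be bounded.

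Let $B=(b_{k+1},b_{k+2})\in R^{2p}$ and $\xi_{ij}=\frac12(x_i+x_j,\,x_i-x_j)$, so that $U_{ij}=\xi_{ij}'B$. By (1.2),

$$\|\xi_{ij}\|^2\le h,\qquad n_k^{-1}\textstyle\sum\xi_{ij}\xi_{ij}'\le I,\qquad n_k^{-1}\sum W_{ij}^2\le2. \tag{3.7}$$

In particular, $EU_{ij}^2\le CM^2h$ by (3.6).

The gradient of $T$ with respect to $B$ is $y=n_k^{-1}\sum W_{ij}g'(U_{ij})\xi_{ij}$. By (3.7),

$$E\|y\|^2\le n_k^{-1}\textstyle\sum W_{ij}^2EU_{ij}^2\le CM^2h. \tag{3.8}$$

The second derivative of $T$ in a direction $\Delta$ is everywhere bounded in absolute value by

$$Q(\Delta)=n_k^{-1}\textstyle\sum|W_{ij}|(\xi_{ij}'\Delta)^2.$$

By Cauchy–Schwarz and (3.7), $Q(\Delta)^2\le\|\Delta\|^2\,n_k^{-1}\sum W_{ij}^2(\xi_{ij}'\Delta)^2$. Thus any family of vectors $\Delta_s$ satisfies

$$\textstyle\sum_sQ(\Delta_s)^2\le2h\,\max_s\|\Delta_s\|^2\,\big\|\sum_s\Delta_s\Delta_s'\big\|. \tag{3.9}$$

Assume H1. For $s\in\mathscr P_{k+1}\cup\mathscr P_{k+2}$ let $\Delta_s$ be the change in $B$ when $\sigma_s$ is reversed. The resulting change in $T$ is at most $|y'\Delta_s|+Q(\Delta_s)/2$. Apply (3.1) given the magnitudes, and then use (3.3), (3.8) and (3.9):

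$$ET^2\le CM^2E\|y\|^2+CM^4h^2\le CM^4h=Ch^{2/3}.$$

Assume H2. Now $B=\sum\varepsilon_s\Delta_s$ for nonrandom vectors with $\|\Delta_s\|^2\le4h/c^2$ and $\sum\Delta_s\Delta_s'\le I/c$. Let $T_s$ and $y_s$ be the values of $T$ and $y$ when $\varepsilon_s$ is replaced by zero. Then

$$|T-T_s|\le|\varepsilon_s|\,|y_s'\Delta_s|+\varepsilon_s^2Q(\Delta_s)/2,\qquad|y_s'\Delta_s|\le|y'\Delta_s|+|\varepsilon_s|Q(\Delta_s).$$

Since $y_s$ is independent of $\varepsilon_s$ and $E\varepsilon_s^4<\infty$,

$$E(T-T_s)^2\le C\{E(y'\Delta_s)^2+Q(\Delta_s)^2\}.$$

The Efron–Stein inequality gives $ET^2\le\sum_sE(T-T_s)^2\le C(E\|y\|^2+h^2)$. By (3.8) this is at most $Ch^{2/3}$. □

For a function $f$ with two continuous derivatives let $\|f\|_*=\|f\|_\infty+\|f'\|_\infty+\|f''\|_\infty$. Define

$$Z(f)=\textstyle\sum x_if(R_i),\qquad d(f)=\int f'\,dF,\qquad\delta(f)=n^{-1}\sum f(e_i)-\int f\,dF.$$

By (1.2), $N(Z(f))^2=\operatorname{Var}f(R)$. Finally, define the remainder $r(f)$ by

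$$S(f)=Z(f)-d(f)V\tilde\beta+r(f). \tag{3.10}$$

All these quantities are linear in $f$.

**LEMMA 3.3.** *Assume H1 or H2. For nonrandom $f$, with $C$ independent of $f$,*

$$N(r(f))\le Ch^{1/3}\|f\|_*,\qquad\{E\delta(f)^2\}^{1/2}\le Ch^{5/12}(\|f\|_\infty+\|f'\|_\infty).$$

**PROOF.** The contribution of $I_k$ to $a'S(f)$ is

$$n_k^{-1}\sum_{i,j}W_{ij}f(R_i-U_{ij})=\sum_{i\in I_k}(w_i-a'\bar x_k)(f(R_i)-Ef(R))+\sum_{i\in I_k}\zeta_i, \tag{3.11}$$

where $\zeta_i=n_k^{-1}\sum_jW_{ij}\{f(R_i-U_{ij})-f(R_i)\}$.

Omitting $a'\bar x_k$ from the first sum on the right makes an error with second moment $n_k(a'\bar x_k)^2\operatorname{Var}f(R)$. By S2 this is at most $Ch^{2/3}\|f\|_*^2$. After this omission, the sums for $k=1,2,3$ add up to $a'Z(f)$.

The vector $B$ is independent of the errors in $I_k$. Given $B$, the $\zeta_i$ are therefore independent, and

$$E\Big(\sum_i\{\zeta_i-E(\zeta_i\mid B)\}\Big)^2\le\sum_iE\zeta_i^2\le\frac{\|f'\|_\infty^2}{n_k}\sum_{i,j}W_{ij}^2EU_{ij}^2\le CM^2h\|f\|_*^2.$$

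Let $g(u)=Ef(R-u)-Ef(R)+u\,d(f)$. Then

$$\sum_iE(\zeta_i\mid B)=-\frac{d(f)}{n_k}\sum_{i,j}W_{ij}U_{ij}+\frac1{n_k}\sum_{i,j}W_{ij}\,g(U_{ij}).$$

By Lemma 3.2, the last term has second moment at most $Ch^{2/3}\|f\|_*^2$. In the preceding term, the part of $U_{ij}$ that is symmetric in $i$ and $j$ cancels. What remains is

$$\frac1{n_k}\sum_{i,j}W_{ij}U_{ij}=\frac1{2n_k}\sum_{i,j}a'(x_i-x_j)(x_i-x_j)'b_{k+2}=a'V_kb_{k+2}.$$

Since $\sum_kV_kb_{k+2}=V\tilde\beta$, the first assertion follows.

For the second, (3.6) shows that $f(e_i)-f(R_i)$ has root mean square at most $CM\sqrt h\,\|f'\|_\infty$, and $M\sqrt h=h^{5/12}$. The average of the $f(R_i)$ has standard deviation at most $n^{-1/2}\|f\|_\infty\le h^{1/2}\|f\|_\infty$. □

**THEOREM 3.4.** *Assume H1 or H2, and P1 or P2. Let the split satisfy S1 and S2. Then $\hat d\to_pd$ and*

$$\hat\beta-\beta=d^{-1}\textstyle\sum_{i=1}^nx_i\psi(R_i)+o_*(1). \tag{3.12}$$

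**PROOF.** We first show that there are nonrandom functions $\psi_n$ with

$$\|\psi_n\|_*\le m^C,\qquad E(\psi_n(R)-\psi(R))^2\to0,\qquad d(\psi_n)\to d, \tag{3.13}$$

such that, with probability tending to one,

$$\hat\psi-\psi_n=\textstyle\int\kappa(u)f_u\,\nu(du),\qquad\|f_u\|_*\le m^C,\qquad\|\kappa\|_{L^2(\nu)}\le Ch^{1/6}. \tag{3.14}$$

Here $\nu$ is a nonrandom probability measure, the $f_u$ are nonrandom functions, and only $\kappa$ is random.

Assume P1. Let $\lambda_m(u)=E\psi^{(m)}(R-u)=\int\lambda(-u-t/m)K(t)\,dt$. For large $m$, its derivative is at most $-d/2$ on a fixed neighborhood of zero. It thus has a root $\alpha_m\to0$. Put $\psi_n(r)=\psi^{(m)}(r-\alpha_m)$. Then $d(\psi_n)=-\lambda_m'(\alpha_m)\to d$.

Since $\psi$ is monotone and $\lambda$ is continuous at zero, $\psi$ is almost surely continuous at $R$. Bounded convergence now gives (3.13).

By Lemma 3.3, at each of the two points $u=\alpha_m\pm h^{1/3}$,

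$$n^{-1}\textstyle\sum\psi^{(m)}(e_i-u)=\lambda_m(u)+\mathscr O_p(mh^{5/12}).$$

Monotonicity then gives $|\hat\alpha-\alpha_m|\le h^{1/3}$ with probability tending to one. So (3.14) holds with $\nu$ uniform on $[-1,1]$, with $f_u(r)=(\psi^{(m)})'(r-u)$, and with $\kappa$ equal to $\pm2$ times the indicator of the interval between $\alpha_m$ and $\hat\alpha$.

Assume P2. Let $\theta$ be given by (2.2) with expectations under $F$ in place of averages, and put $\psi_n=\theta'\tau$. Integration by parts gives $E\dot\tau(R)=E\tau(R)\psi(R)$. Hence $\theta$ minimizes

$$E(\theta'\tau(R)-\psi(R))^2+\|\theta\|^2/m.$$

The functions $\cos\omega_lr$ and $\sin\omega_lr$ span a dense subspace of $L^2(F)$. Indeed, if $q$ is orthogonal to them all, the Fourier transform of $q\,dF$ vanishes by continuity. The minimum above therefore tends to zero, and $d(\psi_n)=E\psi_n(R)\psi(R)\to\mathscr I$.

The inverse matrices defining $\theta$ and $\hat\theta$ have norm at most $m$. This gives the first bound in (3.13). Applying Lemma 3.3 to each entry in (2.2), we also obtain $\|\hat\theta-\theta\|=\mathscr O_p(m^Ch^{5/12})$. So (3.14) holds with $\nu$ uniform on $\{1,\dots,2m\}$, with $f_u$ the coordinates of $\tau$, and with $\kappa=2m(\hat\theta-\theta)$.

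Now let $\operatorname{tr}A'A=1$. By linearity and Cauchy–Schwarz,

$$\|Ar(\hat\psi-\psi_n)\|\le\|\kappa\|_{L^2(\nu)}\Big(\int\|Ar(f_u)\|^2\,\nu(du)\Big)^{1/2}.$$

The same inequality holds for $Z$, for $d(\cdot)$, and for $f\mapsto\delta(f')$. Together with Lemma 3.3, this yields

$$\begin{aligned}\|Ar(\hat\psi)\|&=\mathscr O_p(m^Ch^{1/3}),&\|AZ(\hat\psi-\psi_n)\|&=\mathscr O_p(m^Ch^{1/6}),\\ \delta(\hat\psi')&=\mathscr O_p(m^Ch^{5/12}),&d(\hat\psi-\psi_n)&=\mathscr O_p(m^Ch^{1/6}).\end{aligned}$$

All four bounds tend to zero. In particular, $\hat d=d(\hat\psi)+\delta(\hat\psi')\to_pd$.

By (2.4) and (3.10),

$$\hat d\,V\hat\beta=Z(\hat\psi)+r(\hat\psi)+\delta(\hat\psi')V\tilde\beta.$$

The last term is $o_*(1)$ because $N(V\tilde\beta)\le Ch^{-1/12}$. Also $N(Z(\psi_n-\psi))\to0$ by (3.13). Thus $\hat d\,V\hat\beta=Z(\psi)+o_*(1)$. Since $V$ is nonrandom and $\|V-I\|\to0$, (3.12) follows. □

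**COROLLARY 3.5.** *Under the hypotheses of Theorem 3.4, let $v=E\psi^2(R)/d^2$. For every sequence of unit vectors $a$,*

$$a'(\hat\beta-\beta)\to_D\mathscr N(0,v).$$

*If $p\to\infty$, then also $\|\hat\beta-\beta\|^2/p\to_pv$. Under P2, $v=1/\mathscr I$ and $\hat d^{1/2}a'(\hat\beta-\beta)\to_D\mathscr N(0,1)$.*

**PROOF.** Since $\sum w_i^2=1$ and $\max|w_i|\le\sqrt h$, normality follows from (3.12) and the Lindeberg–Feller theorem.

If $f$ is bounded, the quadratic form $\|Z(f)\|^2$ has mean $p\operatorname{Var}f(R)$ and variance $\mathscr O(p)$. This is because its matrix is a projection of rank $p$ that annihilates constants. Approximating $\psi$ by bounded functions in $L^2(F)$ gives $\|Z(\psi)\|^2/p\to_pE\psi^2(R)$. Now apply (3.12) with $A=I/\sqrt p$. □

The value $1/\mathscr I$ is the information bound in the one-parameter model $\beta=ta$, with $\alpha$ and $F$ known. Thus under P2 nothing is lost asymptotically by not knowing $F$ or the remaining parameters. In the scaling $\sum x_ix_i'=nI$, the statement about the norm gives the rate $p/n$ of Portnoy (1984), with its exact constant.

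## 4. Splitting the design matrix

We use the following form of Theorem 1.4 of Marcus, Spielman and Srivastava (2015).

**(MSS)** *Let $v_i$ be finitely many independent random vectors with finite supports. If $\sum Ev_iv_i'\le\mu I$ and $E\|v_i\|^2\le\epsilon$ for all $i$, then $\|\sum v_iv_i'\|\le(\sqrt\mu+\sqrt\epsilon)^2$ with positive probability.*

The original statement has $\sum Ev_iv_i'=I$. The form above follows by scaling and adjoining short nonrandom vectors.

**THEOREM 4.1.** *There are absolute positive constants $h_0$, $c$ and $C_0$ such that every design satisfying (1.2) with $h\le h_0$ has a split satisfying S1 and S2.*

**PROOF.** For a set of indices with mean vector $\bar x$, call $\sum(x_i-\bar x)(x_i-\bar x)'$ its *scatter*. We form blocks of bounded size, reduce the blocks to pairs, and then distribute the pairs.

*Step 1.* Let $h\le10^{-3}$, so that $n\ge1000$. Put $q=\lfloor n/1000\rfloor$ and $L=n/q\in[1000,2000]$. Assign the indices independently and uniformly to $q$ blocks. Let $v_i=(L^{-1/2}u_i,x_i)$, where $u_i\in R^q$ is the indicator vector of the block containing $i$.

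By (1.2), $\sum Ev_iv_i'=I$, and $\|v_i\|^2\le0.002$. By (MSS) there is an assignment with $\sum v_iv_i'\le1.1\,I$. For this assignment every block has size at most $1.1L$.

Let $G$ be the $q\times p$ matrix whose rows are the sums of the $x_i'$ over the blocks. The nonnegative definite matrix $1.1\,I-\sum v_iv_i'$ has diagonal blocks of norms at most $1.1$ and $0.1$. Its off-diagonal block is $-G/\sqrt L$. Hence $\|G\|^2\le0.11L$.

The average block size is $L$, so at most one sixth of the blocks have size below $L/2$. Merge each of these with a different block of size at least $L/2$. The new sizes lie between $L/2$ and $3200$. The total scatter $J$ of the new blocks satisfies

$$I-J\le(2/L)\cdot2G'G\le0.44\,I.$$

*Step 2.* From each block of size $\ell\ge3$, independently, delete one index $i$ chosen uniformly. This lowers the scatter of that block by $vv'$, where $v=\{\ell/(\ell-1)\}^{1/2}(x_i-\bar x)$. Here $\|v\|^2\le6h$, and $Evv'$ is the scatter of the block divided by $\ell-1$.

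Apply (MSS) to the vectors $J^{-1/2}v$, with $\mu=1/2$. If $6h\|J^{-1}\|\le0.01$, there is a choice of deletions that leaves total scatter at least $J/3$. Repeat with the new total scatter until all blocks are pairs. At most 3200 rounds are needed, so the condition on $h$ holds in every round if $h_0$ is small enough.

A pair $s$ has scatter $z_sz_s'/2$. We therefore obtain disjoint pairs with $\sum z_sz_s'\ge c_1I$, for an absolute constant $c_1>0$.

*Step 3.* The remaining argument is in the manner of Akemann and Weaver (2014). Call each pair and each unpaired index a *unit*. Attach to a unit the vector

$$y=(x_i-x_j,\ x_i+x_j,\ n^{-1/2})\qquad\text{or}\qquad y=(0,\ x_i,\ n^{-1/2}),$$

according as it is a pair or a single index. Then $\|y\|^2\le5h$ and $T=\sum yy'\le5I$.

Put $\eta=h^{1/3}$. Assign the units independently and uniformly to three groups. Apply (MSS) to the vectors $\sqrt3\,u\otimes(T+\eta I)^{-1/2}y$, where $u\in R^3$ indicates the group. We may take $\mu=1$ and $\epsilon=15\eta^2$. So there is an assignment for which the sum $T_k$ of $yy'$ over group $k$ satisfies $T_k\le T/3+C\eta I$ for each $k$. Since $T_1+T_2+T_3=T$,

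$$\|T_k-T/3\|\le2C\eta. \tag{4.1}$$

Let $I_k$ consist of the indices in group $k$, and $\mathscr P_k$ of its pairs. For small $h_0$, the first diagonal block of (4.1) gives S1 with $c=c_1/4$. The last diagonal entry gives $n_k\ge n/7$, since there are at least $n/2$ units. Finally, the block of $T_k$ linking the second and third components is $n^{-1/2}\sum_{I_k}x_i$, and the same block of $T$ is zero. This gives the rest of S2. □

This proof supplies no fast algorithm, and its constants are poor. In the range of Portnoy's consistency theorem, however, a random split suffices.

**THEOREM 4.2.** *Assume $h\to0$ and $h\log p\to0$. Permute the indices at random and cut off six consecutive groups of size $\lfloor n/6\rfloor$. Let $I_k$ consist of groups $2k-1$ and $2k$, paired in order, and add any remaining indices to $I_1$. Then S1 and S2 hold, with $c=1/4$ and $C_0=1$, with probability tending to one.*

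**PROOF.** For a uniformly chosen subset of any fixed size, (1.2) gives $E\|\sum x_i\|^2\le p\le nh$. This proves S2.

For S1 we use Corollary 10.3 of Mackey et al. (2014). Let $(A_{ij})$ be an $\ell\times\ell$ array of symmetric $p\times p$ matrices with $\sum A_{ij}=0$, $\|A_{ij}\|\le r$ and $\ell^{-1}\|\sum A_{ij}^2\|\le s^2$. For a uniform random permutation $\pi$, that result gives

$$P\big\{\big\|\textstyle\sum_iA_{i\pi(i)}\big\|\ge t\big\}\le2p\exp\{-t^2/(12s^2+6rt)\}. \tag{4.2}$$

The bound tends to zero for fixed $t$ whenever $r$ and $s^2$ are $\mathscr O(h)$.

Let $n_0=\lfloor n/6\rfloor$, and let $\chi_i$ indicate the positions belonging to one group. Apply (4.2) to $A_{ij}=(\chi_i-n_0/n)x_jx_j'$. Together with the bound on the group sum, this shows that the scatter of each group is $I/6+o_p(1)$ in operator norm.

Now condition on the members of two paired groups. Let $y_i$ be $x_i$ minus the mean of its group. Apply (4.2) to $A_{ij}=y_iy_j'+y_jy_i'$, with $i$ in the first group and $j$ in the second. We may take $r=8h$ and $s^2=16h$. Hence

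$$\textstyle\sum_{s\in\mathscr P_k}z_sz_s'\ge\sum_{(i,j)\in\mathscr P_k}(y_i-y_j)(y_i-y_j)'=I/3+o_p(1).\qquad\square$$

The bounds of Section 3 are uniform over splits satisfying S1 and S2. Its conclusions therefore hold for this random split, drawn independently of the errors.

## 5. Necessity, and the ANOVA case

The first result applies to every sequence of designs. In both theorems the estimator may depend on $F$.

**THEOREM 5.1.** *Let the errors have density $\frac12e^{-|r|}$, so that $\mathscr I=1$. Suppose an equivariant estimator $\beta^*$ satisfies $a'(\beta^*-\beta)\to_D\mathscr N(0,1)$ for every sequence of unit vectors $a$. Then $h\to0$.*

**PROOF.** Take $a$ parallel to a longest $x_i$, so that $\max|w_i|=\sqrt h$. Under $\beta=0$ and $\beta=2a$, the laws of $a'\beta^*$ converge to $\mathscr N(0,1)$ and $\mathscr N(2,1)$. These limits have Hellinger affinity $e^{-1/2}$.

The affinity of the two laws of the whole sample is

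$$\textstyle\prod(1+|w_i|)e^{-|w_i|}=\exp\{-\tfrac12+\sum\phi(|w_i|)\},\qquad\phi(t)=\log(1+t)-t+t^2/2.$$

Affinity does not decrease on passing to a statistic, and it is upper semicontinuous under weak convergence. Thus $\limsup\sum\phi(|w_i|)\le0$. But $\phi(0)=0$, and $\phi'(t)=t^2/(1+t)>0$ for $t>0$. Hence $\phi(\sqrt h)\to0$, and so $h\to0$. □

Next consider a one-way layout with $q=p+1$ cells and $\ell=n/q$ observations per cell. Here $h=(1-1/q)/\ell$, and the $a'\beta$ are the standardized contrasts among the cell locations. Portnoy (1984, Section 5) remarked that cell $M$-estimates have no moments when the tails of $F$ decay very slowly. When the cells are numerous enough, such tails defeat every equivariant estimator.

**THEOREM 5.2.** *Suppose that $(\log q)/\ell\to\infty$. There are a symmetric $F$ with $\mathscr I\le1$ and a sequence of unit vectors $a$ such that $|a'(\beta^*-\beta)|\to_p\infty$ for every equivariant estimator $\beta^*$.*

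**PROOF.** Since $q^{-1/(2\ell)}\to0$, there is a finite random variable $\Sigma\ge1$ such that $P\{\Sigma\ge n^2\}\ge q^{-1/(2\ell)}$ for all large $n$. Let $R$ be $\Sigma$ times an independent standard normal variable. Convexity of Fisher information gives $\mathscr I\le E\Sigma^{-2}\le1$.

Choose $a$ so that $w_i$ takes one positive value on $\lfloor q/2\rfloor$ cells and one negative value on the others. Then $|w_i|\ge(2n)^{-1/2}$ for all $i$. Take $\beta=0$ and write $T=a'\beta^*$.

The probability that no cell has all its scales at least $n^2$ is at most $(1-q^{-1/2})^q\to0$. Condition on scales for which such a cell exists, and let $w$ be the value of $w_i$ on that cell.

Adding $t$ to all observations in the cell adds $t\ell w$ to $T$, by equivariance. It changes the conditional law of the sample by at most $|t|\sqrt\ell/n^2$ in total variation. Consequently, for each fixed $u$, the conditional laws of $T$ and $T+u$ differ by at most $|u|\sqrt{2n}/n^2\to0$.

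Fix $B>0$ and a positive integer $J$. The events $\{|T+3Bj|\le B\}$, $j=1,\dots,J$, are disjoint. Each has conditional probability within $o(1)$ of that of $\{|T|\le B\}$. Hence $\limsup P\{|T|\le B\}\le1/J$, and $J$ is arbitrary. □

**COROLLARY 5.3.** *For a sequence of one-way layouts with $q\ge2$ cells of size $\ell$, the following are equivalent.*

(i) *$\ell\to\infty$ and $\log q=\mathscr O(\ell)$.*

(ii) *For every $F$ satisfying P2 there is an equivariant estimator whose error has the limit $\mathscr N(0,1/\mathscr I)$ for every contrast.*

*When these hold, the estimator can be chosen without knowledge of $F$.*

**PROOF.** Condition (i) is equivalent to H1. So (ii) and the last assertion follow from Corollary 3.5 and Theorem 4.1. Conversely, (ii) forces $\ell\to\infty$ by Theorem 5.1. If $(\log q)/\ell$ were unbounded, Theorem 5.2 applied to a subsequence would contradict (ii). □

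**REMARKS.** (1) Condition P1 covers the quantile score $\psi(r)=t-I(r<0)$, $0<t<1$, when $F(0)=t$ and $F$ has a continuous positive density near zero. In the model (1.1), the usual asymptotic variance of regression quantile slopes is therefore attainable under H1 or H2.

(2) Identical distribution of the errors is used twice. It makes the differences $\varepsilon_s$ symmetric, and it makes the function $g$ in Lemma 3.3 the same for all observations. The results do not cover heteroscedastic errors.

(3) One case remains open. If $h\log p$ is unbounded, four moments suffice, while Theorem 5.2 shows that some restriction on the tails is needed. Whether $E|R|^\delta<\infty$ for some $\delta>0$ is enough is not decided here.

## REFERENCES

AKEMANN, C. and WEAVER, N. (2014). A Lyapunov-type theorem from Kadison–Singer. *Bull. London Math. Soc.* **46** 517–524.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

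BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

COX, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* **37** 271–288.

DONOHO, D. and MONTANARI, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166** 935–969.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Nat. Acad. Sci. U.S.A.* **110** 14557–14562.

FENG, O. Y., KAO, Y.-C., XU, M. and SAMWORTH, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

FEUERVERGER, A. and MCDUNNOUGH, P. (1981). On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. Ser. B* **43** 20–27.

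GUAN, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* **52** 2059–2080.

HE, X. and SHAO, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73** 120–135.

HUBER, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

KOUL, H. L. and SUSARLA, V. (1983). Adaptive estimation in linear regression. *Statist. Decisions* **1** 379–400.

LEI, L. and BICKEL, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108** 397–412.

LEI, L., BICKEL, P. J. and EL KAROUI, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* **172** 983–1079.

LOUART, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

MACKEY, L., JORDAN, M. I., CHEN, R. Y., FARRELL, B. and TROPP, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* **42** 906–945.

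MAMMEN, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* **17** 382–400.

MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182** 327–350.

NEWEY, W. K. and ROBINS, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

PORTNOY, S. (1984). Asymptotic behavior of $M$-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *Ann. Statist.* **12** 1298–1309.

PORTNOY, S. (1985). Asymptotic behavior of $M$-estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

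TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

YOHAI, V. J. and MARONNA, R. A. (1979). Asymptotic behavior of M-estimators for the linear model. *Ann. Statist.* **7** 258–268.

ZHOU, J., VENKATARAMANAN, R. and ZOU, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.
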